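\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Averaged deviations of Orlicz processes without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yamnenko's majorizing measure estimates for the deviation of an Orlicz process $X$ from a continuous function $f$ on a set $S$. The proof applies Jensen's inequality to means over balls and differentiates their Ces\`aro mean. It uses neither chaining nor Orlicz duality, and it gives the original constants for every $N$-function. We assume that $X$ is measurable and separable on $S$, that the original integrability conditions hold, and that the modulus $\sigma$ in the estimates bounds the increments of $X-f$. The original proof also uses the last condition, although the original statement imposes it on $X$. An example shows that the statement is false without a correction.
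\end{abstract}

\section{Introduction}

The subject of this note is the main result of Yamnenko \cite[Corollary~1 and Theorem~2]{Y}. For a process $X$ from an Orlicz space $L_U(\Omega)$ and a function $f$, under conditions recalled in Section~\ref{s:main}, it consists of the almost sure inequality
\[
\sup_{t\in S}\left|X(t)-f(t)-\frac1{\mu(S)}\int_S\bigl(X(u)-f(u)\bigr)\d\mu(u)\right|\le \eta_fC_p,\qquad 0<p<1,
\]
and the resulting tail bound for $\sup_{t\in S}|X(t)-f(t)|$. Here $\eta_f$ is a Luxemburg norm of the normalized increments of $X-f$, and $C_p$ is an explicit majorizing measure integral.

Pathwise inequalities of this kind originate with Garsia, Rodemich, and Rumsey \cite{GRR}. Garsia \cite{G} treated several parameters, and Arnold and Imkeller \cite{AI} gave a version for metric spaces. Majorizing measures were developed for Gaussian processes by Fernique \cite{F} and Talagrand \cite{T87}, and for general Orlicz increment conditions by Talagrand \cite{T90} and Bednorz \cite{B}. Among the direct predecessors of \cite{Y} are the papers of Kozachenko and Moklyachuk \cite{KM} and Kozachenko and Sergiienko \cite{KS}.

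The proof in \cite{Y} combines chaining with duality. The chaining part selects a sequence of shrinking balls, telescopes the means over them, and compares the resulting series with an integral. The duality part uses the Young--Fenchel transform, the Orlicz norm, H\"older's inequality in Orlicz spaces, and the Krasnoselskii--Rutitskii formula for the norm of an indicator. The simplest earlier argument of this type known to us is Garsia's \cite{G}; see also \cite[Theorem~1.1]{W}. It uses Jensen's inequality instead of duality, but it retains all three steps of the chaining part.

We borrow Garsia's use of Jensen's inequality (Lemma~\ref{l:jensen}) and remove the chaining (Lemma~\ref{l:main}). For a suitable parametrization of the balls, the Ces\`aro mean of the means over them moves from the mean over $S$ to the value at the center. Its derivative is bounded, after a change of variable, by exactly $\eta_f$ times the integrand of $C_p$. So there is no sequence of radii to select and no series to estimate. Differentiating a Ces\`aro mean is a familiar device for decreasing rearrangements, where it produces the oscillation $g^{**}-g^*$ of Bennett, DeVore, and Sharpley \cite{BDS}; see Mart\'in \cite{M} for a recent use on metric measure spaces. We have not seen it applied to means over balls in the present way.

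One hypothesis of \cite{Y} has to be corrected. There the modulus $\sigma$ is assumed to bound the increments of $X$, but the proof of \cite[Lemma~4]{Y} applies it to the increments of $X-f$. We assume what that proof uses. For constant $f$, this changes nothing. Remark~\ref{r:printed} says what holds under the printed hypotheses, and Section~\ref{s:example} gives a counterexample to the uncorrected statement. Section~\ref{s:classes} derives the estimates for the class $\Delta_2$ and for $L_q(\Omega)$ under the corrected hypothesis.

\section{Orlicz spaces. Definitions and notation}

\begin{definition}
An \emph{$N$-function} is an even convex function $U\colon\R\to[0,\infty)$ that vanishes only at $0$ and for which $U(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. We write $U^{(-1)}$ for its inverse on $[0,\infty]$.
\end{definition}

\begin{definition}
The \emph{Luxemburg norm} of a measurable function $g$ with respect to a finite measure $m$ is
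\[
\|g\|_{U,m}=\inf\Bigl\{\lambda>0\colon \int U(g/\lambda)\d m\le1\Bigr\}.
\]
For a random variable $\xi$, we put $\|\xi\|_U=\|\xi\|_{U,\P}$. A process $X$ is \emph{from $L_U(\Omega)$} if $\sup_t\|X(t)\|_U<\infty$.
\end{definition}

By convexity, $\|g\|_{U,m}$ is finite as soon as $\int U(g/c)\d m<\infty$ for some $c>0$. If $0<\|\xi\|_U<\infty$, then $\E U(\xi/\|\xi\|_U)\le1$ by monotone convergence. The inequalities of Jensen and Markov therefore give
\begin{equation}\label{e:basic}
\E|\xi|\le U^{(-1)}(1)\|\xi\|_U,\qquad
\P\{|\xi|>x\}\le\frac1{U(x/\|\xi\|_U)}.
\end{equation}
The last fraction is read as $\infty$ if $x=0$, and as $0$ if $x>0=\|\xi\|_U$.

\section{Deviations of processes from Orlicz spaces and their distribution}\label{s:main}

Let $\mu$ be a finite Borel measure on a compact metric space $(\T,\rho)$, and let $S$ be a Borel set with $\mu(S)>0$. Let $X=\{X(t),t\in\T\}$ be a measurable process from $L_U(\Omega)$ that is separable on $S$. This means that, for some countable $V\subset S$, the graph of $X$ over $V$ is almost surely dense in its graph over $S$. It is in this form that separability enters the proof in \cite{Y}.

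For a continuous function $f$ on $\T$, put
\[
Y=X-f,\qquad d_f(u,v)=\|Y(u)-Y(v)\|_U,\qquad Y_A=\frac1{\mu(A)}\int_AY\d\mu .
\]
By \eqref{e:basic}, almost all paths of $Y$ are integrable. Also $\|Y_S\|_U\le\sup_t\|Y(t)\|_U<\infty$ by Jensen's inequality.

Fix continuous nondecreasing functions $\sigma,\zeta$ on $[0,\infty)$ with $\sigma(0)=\zeta(0)=0$ and $\zeta(y)>0$ for $y>0$.

\begin{assumption}\label{a}
For all $u,v\in S$, we have $d_f(u,v)\le\sigma(\rho(u,v))$.
\end{assumption}

On $S\times S$, define
\[
G(u,v)=\frac{Y(u)-Y(v)}{\zeta(d_f(u,v))},\qquad \eta_f=\|G\|_{U,\mu\times\mu},
\]
with $G=0$ wherever $d_f=0$. For $t\in S$, $r\ge0$, and $0<p<1$, put
\begin{gather*}
B_t(r)=\bigl\{s\in S\colon \zeta\bigl(2\sigma(\rho(t,s))\bigr)\le r\bigr\},\qquad
\zeta_1(t)=\zeta\Bigl(2\sigma\Bigl(\sup_{s\in S}\rho(t,s)\Bigr)\Bigr),\\
\nu_t(r)=\mu(B_t(r)),\qquad h_t(r)=U^{(-1)}\bigl(\nu_t(r)^{-2}\bigr),\\
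C_p=\sup_{t\in S}\frac1{p(1-p)}\int_0^{p\zeta_1(t)}h_t(u)\d u .
\end{gather*}
In terms of generalized inverses, $B_t(r)$ is the closed ball in $S$ with center $t$ and radius $\sigma^{(-1)}(\zeta^{(-1)}(r)/2)$. Thus $\eta_f$, $\zeta_1$, $\nu_t$, and $C_p$ are the same as in \cite{Y}. Note that $B_t(\zeta_1(t))=S$. The majorizing measure condition is
\begin{equation}\label{e:maj}
\sup_{t\in S}\int_0^{\zeta_1(t)}h_t(u)\d u<\infty .
\end{equation}

We begin with the classical comparison of two means.

\begin{lemma}\label{l:jensen}
Let Assumption~\ref{a} hold, and let $\eta_f<\infty$ almost surely. Then almost surely, for all $t\in S$ and $0\le r_1\le r_2$ with $\nu_t(r_1)>0$,
\[
\bigl|Y_{B_t(r_1)}-Y_{B_t(r_2)}\bigr|\le\eta_f\,h_t(r_1)\,r_2 .
\]
\end{lemma}

\begin{proof}
If $d_f(u,v)=0$, then $Y(u)=Y(v)$ almost surely. So, by Fubini's theorem, almost every path satisfies $Y(u)-Y(v)=\zeta(d_f(u,v))G(u,v)$ for almost all $(u,v)$.

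Let $A=B_t(r_1)\subset B=B_t(r_2)$. Since $d_f(u,v)\le2\max\{\sigma(\rho(t,u)),\sigma(\rho(t,v))\}$, we have $\zeta(d_f)\le r_2$ on $A\times B$. For $\lambda>\eta_f$, the integral of $U(G/\lambda)$ over $A\times B$ is at most $1$. Hence Jensen's inequality gives
\[
|Y_A-Y_B|\le\frac{r_2}{\mu(A)\mu(B)}\int_A\int_B|G|\d\mu\d\mu
\le r_2\lambda\,U^{(-1)}\Bigl(\frac1{\mu(A)\mu(B)}\Bigr)\le r_2\lambda\,h_t(r_1).
\]
Now let $\lambda\downarrow\eta_f$.
\end{proof}

\begin{lemma}\label{l:main}
Let Assumption~\ref{a} and \eqref{e:maj} hold, and let $\eta_f<\infty$ almost surely. Then, for every $0<p<1$, almost surely
\begin{equation}\label{e:path}
\sup_{t\in S}|Y(t)-Y_S|\le\eta_fC_p .
\end{equation}
\end{lemma}

\begin{proof}
By separability and the continuity of $f$, it suffices to prove the bound almost surely for each fixed $t\in S$. Put $R=\zeta_1(t)$ and
\[
r(x)=\begin{cases}R,&0<x\le1,\\ pRx^{p-1},&x>1.\end{cases}
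\]
This function is nonincreasing and tends to $0$. It is chosen so that
\begin{equation}\label{e:r}
\frac1{y^2}\int_0^yr(x)\d x=Ry^{p-2}=\frac{-r'(y)}{p(1-p)},\qquad y>1.
\end{equation}
The balls $B_t(r(x))$ have positive measure: this follows from \eqref{e:maj} if $R>0$, and they all equal $S$ if $R=0$. Define
\[
a(x)=Y_{B_t(r(x))},\qquad M(y)=\frac1y\int_0^ya(x)\d x .
\]
Since the balls are nested, $a$ is measurable and bounded on bounded intervals. Thus $M$ is locally absolutely continuous, and $M(1)=Y_S$. By Lemma~\ref{l:jensen} and \eqref{e:r}, for almost all $y>1$,
\[
|M'(y)|=\left|\frac1{y^2}\int_0^y\bigl(a(y)-a(x)\bigr)\d x\right|
\le\eta_f\,h_t(r(y))\,\frac{-r'(y)}{p(1-p)} .
\]
Integrating, we obtain that almost surely, for all $y>1$,
\begin{equation}\label{e:M}
|M(y)-Y_S|\le\frac{\eta_f}{p(1-p)}\int_{r(y)}^{pR}h_t(u)\d u\le\eta_fC_p .
\end{equation}

It remains to let $y\to\infty$. By \eqref{e:basic} and Assumption~\ref{a},
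\begin{equation}\label{e:limit}
\E|a(x)-Y(t)|\le U^{(-1)}(1)\sup_{s\in B_t(r(x))}\sigma(\rho(t,s)).
\end{equation}
The right side is bounded. It tends to $0$ as $x\to\infty$, because $r(x)\to0$ and $\zeta$ is positive and nondecreasing on $(0,\infty)$. Its Ces\`aro mean then also tends to $0$, and \eqref{e:M} yields
\[
\E\bigl(|Y(t)-Y_S|-\eta_fC_p\bigr)_+\le\E|Y(t)-M(y)|\to0 .\qedhere
\]
\end{proof}

The next statement is \cite[Theorem~2]{Y} together with \cite[Corollary~1]{Y}, with Assumption~\ref{a} as the increment condition.

\begin{thm}\label{t:main}
Let Assumption~\ref{a} and \eqref{e:maj} hold, and suppose that, for some $c>0$,
\begin{equation}\label{e:b}
\int_S\int_S\E U\left(\frac{|X(u)-X(v)|+|f(u)-f(v)|}{c\,\zeta(d_f(u,v))}\right)\d\mu(u)\d\mu(v)<\infty ,
\end{equation}
where $0/0=0$. Then $\eta_f<\infty$ almost surely, \eqref{e:path} holds almost surely for every $0<p<1$, and, for all $x>0$,
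\begin{multline}\label{e:tail}
\P\Bigl\{\sup_{t\in S}|X(t)-f(t)|>x\Bigr\}\\
\le\inf_{0\le\alpha\le1}\ \inf_{0<p<1}
\left[\frac1{U(\alpha x/\|Y_S\|_U)}+\P\{\eta_fC_p>(1-\alpha)x\}\right].
\end{multline}
\end{thm}

\begin{proof}
By \eqref{e:b}, the integral of $U(G/c)$ over $S\times S$ has finite expectation. Hence $\eta_f<\infty$ almost surely, and Lemma~\ref{l:main} gives \eqref{e:path}. In particular, $\sup_S|Y|\le|Y_S|+\eta_fC_p$ almost surely. If this sum exceeds $x$, then $|Y_S|>\alpha x$ or $\eta_fC_p>(1-\alpha)x$. Apply \eqref{e:basic} to the first event.
\end{proof}

\begin{remark}\label{r:printed}
Put $d(u,v)=\|X(u)-X(v)\|_U$. In place of Assumption~\ref{a}, the statements in \cite{Y} assume
\begin{equation}\label{e:printed}
|f(u)-f(v)|\le\delta(d(u,v))\le d(u,v)\le\sigma(\rho(u,v))
\end{equation}
for a continuous increasing function $\delta$ with $\delta(0+)=0$. Under \eqref{e:printed}, Theorem~\ref{t:main} holds after either of the following changes.
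\begin{enumerate}
\item[a)] Keep $\eta_f$ and \eqref{e:b}, and replace $\sigma$ by $\kappa\sigma$ in $C_p$ and \eqref{e:maj}, where $\kappa=1+1/U^{(-1)}(1)$. Indeed, $\|1\|_U=1/U^{(-1)}(1)$, so $d_f\le\kappa d$, and Assumption~\ref{a} holds for $\kappa\sigma$.
\item[b)] Keep $C_p$ and \eqref{e:maj}, and replace $d_f$ by $d$ in $\eta_f$ and \eqref{e:b}. The proof of Lemma~\ref{l:jensen} is unchanged, since $d$ is a pseudometric bounded by $\sigma\circ\rho$, and $d(u,v)=0$ implies $Y(u)=Y(v)$ almost surely. In the remaining proofs, only the factor in \eqref{e:limit} changes, to $U^{(-1)}(1)+1$.
\end{enumerate}
\end{remark}

\section{Deviations of processes from the class $\Delta_2$ and from $L_q(\Omega)$}\label{s:classes}

Under Assumption~\ref{a}, Theorems~3 and~4 of \cite{Y} also follow from Lemma~\ref{l:main}. Put $\gamma(y)=y/\zeta(y)$ for $y>0$ and $\gamma(0)=0$. Then
\begin{equation}\label{e:G}
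G(u,v)=\gamma(d_f(u,v))\,\xi_{u,v},\qquad \E U(\xi_{u,v})\le1,
\end{equation}
where $\xi_{u,v}=(Y(u)-Y(v))/d_f(u,v)$, and $\xi_{u,v}=0$ if $d_f(u,v)=0$.

\begin{corollary}
Let $U\in\Delta_2$, that is, $U(zx)\le K(z)U(x)$ for $z\ge1$ and $x\ge x_0$, where $x_0\ge0$ and $K$ is a nonnegative increasing function on $[0,\infty)$. Let Assumption~\ref{a} and \eqref{e:maj} hold, and suppose that, for some $c>0$,
\[
\int_S\int_SK\bigl(\gamma(d_f(u,v))/c\bigr)\d\mu(u)\d\mu(v)<\infty .
\]
Then the conclusions of Theorem~\ref{t:main} hold.
\end{corollary}

\begin{proof}
As in \cite{Y}, we have $U(z\xi)\le U(\xi)$ for $0\le z\le1$ and $U(z\xi)\le K(z)(U(\xi)+U(x_0))$ for $z\ge1$. By \eqref{e:G},
\[
\E U(G/c)\le1+(1+U(x_0))K(\gamma(d_f)/c).
\]
The right side is integrable over $S\times S$, so $\eta_f<\infty$ almost surely. This was the only purpose of \eqref{e:b} in the proof of Theorem~\ref{t:main}.
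\end{proof}

\begin{corollary}
Let $U(x)=|x|^q$, $q>1$, and let Assumption~\ref{a} and \eqref{e:maj} hold. Put $\Gamma_q=\E|Y_S|^q$, and suppose that $I_q=\int_S\int_S\gamma(d_f)^q\d\mu\d\mu<\infty$. Then, for $0<p<1$ and $x>0$,
\begin{align*}
\P\Bigl\{\sup_{t\in S}|X(t)-f(t)|>x\Bigr\}
&\le x^{-q}\bigl(\Gamma_q^{1/q}+C_pI_q^{1/q}\bigr)^q\\
&\le x^{-q}\bigl(\Gamma_q^{1/(q+1)}+(C_p^qI_q)^{1/(q+1)}\bigr)^{q+1}.
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{e:G}, $\E\eta_f^q\le I_q$. Lemma~\ref{l:main} and Minkowski's inequality bound the $L_q$-norm of $\sup_S|Y|$ by $\Gamma_q^{1/q}+C_pI_q^{1/q}$. Markov's inequality gives the first estimate. The second, which is the bound of \cite[Theorem~4]{Y}, follows from the subadditivity of $y\mapsto y^{q/(q+1)}$.
\end{proof}

\section{Example of failure of the uncorrected increment condition}\label{s:example}

We show that \eqref{e:path} and \eqref{e:tail} can both fail if Assumption~\ref{a} is replaced by \eqref{e:printed} and nothing else is changed. Let $S=\T=[-1,1]$ with the usual distance and Lebesgue measure, and take
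\begin{gather*}
U(x)=(50x)^4,\qquad X(t)=t,\qquad f(t)=-50t-1,\\
\sigma(y)=50y,\qquad \zeta(y)=\delta(y)=y .
\end{gather*}
A constant $b$ has norm $\|b\|_U=50|b|$. So all four terms in \eqref{e:printed} equal $50|u-v|$, and \eqref{e:printed} holds.

Here $Y(t)=51t+1$, $Y_S=1$, and $d_f(u,v)=50\cdot51|u-v|$. Off the diagonal, $|G|=1/50$, and the integrand in \eqref{e:b} is constant. Thus \eqref{e:b} holds, and $\eta_f=4^{1/4}=\sqrt2$.

Next, $\zeta_1(t)\le200$, and $\nu_t(u)\ge u/100$ for $0<u\le200$. For such $u$,
\[
h_t(u)=\frac{\nu_t(u)^{-1/2}}{50}\le\frac1{5\sqrt u}.
\]
Hence \eqref{e:maj} holds, and
\[
C_{1/2}\le4\int_0^{100}\frac{\d u}{5\sqrt u}=16,\qquad \eta_fC_{1/2}\le16\sqrt2<25 .
\]
But $\sup_S|Y-Y_S|=51$, so \eqref{e:path} fails. For $x=50$, the left side of \eqref{e:tail} equals $1$, whereas the choice $\alpha=p=1/2$ bounds the right side by $25^{-4}$.

This refutes the printed statement, which covers all $N$-functions. We make no claim about whether its uncorrected form holds for nonconstant $f$ and special choices of $U$, such as $U(x)=|x|^q$.

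\end{document}
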